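# Unfolding $\vec{\mathcal S}$-DAGs and Counting Fixed-Point Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unfolding of a digraph replaces every vertex by finitely many copies without changing the walks that start there. In 2024 Hatzel and Schröder used one step of such a duplication to solve parity games on digraphs of bounded $\vec{\mathcal S}$-DAG-width. We ask how tree-like a digraph can be made by unfolding it. If its $\vec{\mathcal S}$-DAG-width is $k$, we show that the least *undirected* treewidth of an unfolding lies between $k-1$ and $2k$. Bounded treewidth can require exponentially many vertices, but for fixed $k$ quasi-polynomially many suffice to reach Kelly-width $O(k^2)$. For a strongly connected digraph with distinctly labelled edges, the number of variables needed to define its simulation type in the modal $\mu$-calculus with simultaneous fixed points lies between $k-1$ and $2k+1$. We also obtain that the variable hierarchy of this calculus is strict.

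## 1 Introduction

Treewidth has several directed analogues, among them directed treewidth [JRST01], DAG-width [BDH+12] and Kelly-width [HK08]. They essentially agree on undirected graphs, but not on digraphs. DAG-width is at most quadratic in Kelly-width [AKK+15], while Lee and Park [LP26] recently constructed digraphs of DAG-width $5$ and arbitrarily large Kelly-width. None of these measures bounds the treewidth of the underlying undirected graph, as acyclic digraphs show.

A further measure, $\vec{\mathcal S}$-DAG-width, is defined through directed separations [Hat23]. Hatzel and Schröder [HS24] showed how to compute it and solved parity games on digraphs where it is bounded. The two branches below a node of an $\vec{\mathcal S}$-DAG may overlap. Their algorithm deals with this by giving each branch its own copy of the common vertices, which does not affect the game.

This step suggests a structural question. Call a finite digraph $H$ an *unfolding* of $D$ if there is a surjection $\pi\colon V(H)\to V(D)$ that maps the out-neighbourhood of every vertex $x$ bijectively onto that of $\pi(x)$. An unfolding of a parity game has the same winners, and an unfolding of a deterministic automaton accepts the same language. *How small can the width of an unfolding of $D$ be?*

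Similar questions have been studied for other parameters. The closest is the characterisation of entanglement by Berwanger and Grädel [BG05] through unfoldings into trees with back edges. Bonfante and Deloup [BD18] consider the least genus of a deterministic automaton for a given language. In Section 3 we show that for treewidth, DAG-width and Kelly-width alike, the answer is the $\vec{\mathcal S}$-DAG-width up to a factor of two.

**Proposition 1.1.** *Let $D$ be a digraph with $n$ vertices and $\vec{\mathcal S}$-DAG-width $k$. Every unfolding of $D$ has treewidth at least $k-1$, and DAG-width and Kelly-width at least $k$. Some unfolding has treewidth, DAG-width and Kelly-width at most $2k$. In time $n^{O(k)}$ one can compute the least DAG-width of an unfolding exactly, and the least treewidth up to an additive error of one.*

For directed treewidth the same question is trivial (Remark 3.10). In Section 4 we ask how many copies are needed, and here treewidth and Kelly-width behave differently.

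**Proposition 1.2.** *(i) The transitive tournament on $n$ vertices has $\vec{\mathcal S}$-DAG-width $1$, and each of its unfoldings of treewidth at most $w$ has at least $2^{\lfloor (n-1)/(w+1)\rfloor}$ vertices.*

*(ii) For fixed $k$, every $n$-vertex digraph of $\vec{\mathcal S}$-DAG-width at most $k$ has an unfolding of Kelly-width at most $\binom{k+1}{2}+3k+1$ with $2^{O((\log n)^{k+3})}$ vertices.*

Part (ii) applies in particular to digraphs of DAG-width at most $k$. So the separation of [LP26] disappears after an unfolding of quasi-polynomial size. We do not know whether polynomial size suffices.

In Section 5 we turn to logic. Berwanger, Grädel and Lenzi [BGL07] proved that the variable hierarchy of the modal $\mu$-calculus is strict. They showed that every strongly connected digraph of entanglement $m$ has a labelling whose simulation type needs $m$ variables, when each fixed point binds a single variable. We show that with simultaneous fixed points, $\vec{\mathcal S}$-DAG-width takes the place of entanglement.

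**Proposition 1.3.** *Let $D$ be a strongly connected digraph with at least two vertices, distinctly labelled edges and $\vec{\mathcal S}$-DAG-width $k$, and let $v\in V(D)$. In the modal $\mu$-calculus with simultaneous fixed points, the least number of variables needed to define the property of simulating $v$ lies between $k-1$ and $2k+1$. Moreover, the variable hierarchy of this calculus is strict at every level.*

This cannot be deduced from [BGL07] by eliminating simultaneous fixed points. There are digraphs of treewidth two and unbounded entanglement [BG05], and entanglement is attained on a strong component. By Lemmas 3.5 and 5.1, their simulation types need only four variables when simultaneous fixed points are allowed.

## 2 Preliminaries

### 2.1 Digraphs

Digraphs are finite and non-empty, without loops or parallel edges. When an automaton has loops or parallel edges, we ignore them in all width measures. We write $Z+v$ for $Z\cup\{v\}$. In an unfolding, $x$ is a *copy* of $\pi(x)$. By $\operatorname{tw}(D)$ we denote the treewidth of the underlying undirected graph.

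The *boundary* $\partial Z$ of $Z\subseteq V(D)$ is the set of vertices outside $Z$ with an in-neighbour in $Z$. Its size is submodular:
$$|\partial(Y\cap Z)|+|\partial(Y\cup Z)|\le|\partial Y|+|\partial Z|.$$

### 2.2 Directed separations

A *separation* $(A\to B)$ consists of two sets with union $V(D)$ such that no edge leads from $B\setminus A$ to $A\setminus B$. We write $(A\to B)\le(A'\to B')$ if $A\subseteq A'$ and $B\supseteq B'$. This order is a lattice, with meet $(A\cap A'\to B\cup B')$ and join $(A\cup A'\to B\cap B')$.

### 2.3 $\vec{\mathcal S}$-DAGs and other decompositions

An *$\vec{\mathcal S}$-DAG* for $D$ is a DAG $T$ of maximum out-degree at most two, together with a separation $\sigma(e)$ for each edge $e$, such that $\sigma(s,t)\le\sigma(t,c)$ for consecutive edges. For a node $t$ we use the following notation.

- $\top(t)$ is the join of the separations on the edges entering $t$. For a source it is $(\emptyset\to V(D))$.
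- $\bot(t)$ is the meet of $\top(c)$ over the children $c$ of $t$. For a sink it is $(V(D)\to\emptyset)$.
- The *bag* of $t$ is the intersection of the first side of $\bot(t)$ with the second side of $\top(t)$.

The width is the size of a largest bag, and the *$\vec{\mathcal S}$-DAG-width* $\operatorname{sdw}(D)$ is the least possible width.

A *DAG decomposition* is a DAG with a bag $X_t\subseteq V(D)$ at each node. Writing $X_{\succcurlyeq t}$ for the union of the bags reachable from $t$, it must satisfy:

- **(D1)** The bags cover $V(D)$.
- **(D2)** $X_t\cap X_{t''}\subseteq X_{t'}$ whenever $t'$ lies on a path from $t$ to $t''$.
- **(D3)** $\partial(X_{\succcurlyeq c}\setminus X_t)\subseteq X_t\cap X_c$ for every edge $(t,c)$, and $\partial X_{\succcurlyeq s}=\emptyset$ for every source $s$.

The *DAG-width* $\operatorname{dw}(D)$ is the least possible size of a largest bag. A rooted tree decomposition is a DAG decomposition, so $\operatorname{dw}(D)\le\operatorname{tw}(D)+1$.

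By [HK08], the *Kelly-width* $\operatorname{kw}(D)$ is the least $k$ for which $D$ has an *elimination ordering of width $k$*. We mean by this a linear order of $V(D)$ in which every vertex $x$ reaches at most $k-1$ later vertices by paths whose inner vertices precede $x$.

### 2.4 Parity games and the $\mu$-calculus

An *automaton* is a digraph whose vertices, called *states*, have a priority and one of the types $\vee,\wedge,\langle a\rangle,[a]$, where $a$ is an action. *Diamonds* $\langle a\rangle$ and *boxes* $[a]$ have exactly one successor. The *constants* true and false are the $\wedge$-states and the $\vee$-states without successors, respectively.

An automaton and a transition system define a parity game on pairs of a state and a node. Even moves at $\vee$ and $\langle a\rangle$, and Odd moves at $\wedge$ and $[a]$. Every move follows an edge of the automaton, and at a diamond or box it also follows an $a$-edge of the system. A player who cannot move loses. Even wins an infinite play if the least priority seen infinitely often is even. A state $q$ *holds on* a rooted system if Even wins from $q$ at the root.

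Winning strategies never leave the winning region, which gives the following.

**Observation 2.1.** *The winners in a parity game do not change if some positions are made terminal and awarded to their winner, or if moves of Even into the winning region of Odd are deleted.*

*Formulas* are built from constants, variables, $\wedge$, $\vee$, $\langle a\rangle$, $[a]$ and simultaneous fixed points
$$\eta X_j.\{X_1=\varphi_1,\dots,X_r=\varphi_r\},\qquad \eta\in\{\mu,\nu\}.$$
Here $X_1,\dots,X_r$ are distinct, and the formula denotes the $j$-th component of the least or greatest solution. Fixed points may be nested and variable names reused, and we count the number of distinct names. Atomic propositions could be added without affecting our bounds, as we may set them all to false.

The *syntax graph* of a closed formula has a state for each occurrence of an equation and of a subformula that is not a variable. A Boolean or modal formula points to its immediate subformulas, a fixed point to its $j$-th equation, and an equation to its right-hand side. An edge towards a variable is redirected to the equation binding it. With suitable priorities, this is an automaton whose top state is equivalent to the formula [EJ91, AN01].

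## 3 How to unfold an $\vec{\mathcal S}$-DAG

We first describe $\vec{\mathcal S}$-DAGs by the vertex sets below their nodes. We then show that unfolding cannot decrease their width, and finally construct an unfolding of small treewidth.

**Definition 3.1.** The *$k$-buildable* sets of $D$ form the smallest family that contains $\emptyset$ and obeys the following rules.

- **(B1)** If $Z_1,Z_2$ are $k$-buildable and $|\partial(Z_1\cup Z_2)|\le k$, then $Z_1\cup Z_2$ is $k$-buildable.
- **(B2)** If $Z$ is $k$-buildable, $v\notin Z$ and $|\partial(Z+v)|\le k-1$, then $Z+v$ is $k$-buildable.

Every $k$-buildable set has a boundary of size at most $k$. If it is non-empty, it arises by one of the rules from proper subsets.

**Lemma 3.2.** *$\operatorname{sdw}(D)\le k$ if and only if $V(D)$ is $k$-buildable.*

*Proof.* Take an $\vec{\mathcal S}$-DAG of width at most $k$. Write $\top(t)=(A_t\to B_t)$ and $R_t=V(D)\setminus A_t$, and let $R'_t$ be the union of $R_c$ over the children $c$ of $t$. The bag of $t$ is $B_t\setminus R'_t$. Since $\top(t)\le\sigma(t,c)\le\top(c)$, we have $R'_t\subseteq R_t$. Also $R_t\cup\partial R_t\subseteq B_t$.

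So for every $Y$ with $R'_t\subseteq Y\subseteq R_t$, the bag contains $(Y\cup\partial Y)\setminus R'_t$. By induction from the sinks, (B1) builds $R'_t$, and (B2) adds the vertices of $R_t\setminus R'_t$ one at a time. At a source, $R_t=V(D)$.

Conversely, write a derivation of $V(D)$ as a rooted tree, and put $(V(D)\setminus Z\to Z\cup\partial Z)$ on the edge entering a node labelled $Z$. These separations increase along paths. The bag of such a node is $\emptyset$ at a leaf, $\partial Z$ for (B1), and $\partial Z$ plus the added vertex for (B2). ∎

The following variant gives exact bounds. It also charges a node for the boundaries of its children.

**Definition 3.3.** The *$k$-guarded* sets form the smallest family that contains $Z$ whenever there are $k$-guarded sets $Z_1,\dots,Z_p$, with $p\ge0$, and a set $B$ of at most $k$ vertices such that

- **(G1)** $\bigcup_i Z_i\subseteq Z\subseteq B\cup\bigcup_i Z_i$, and
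- **(G2)** $\partial Z,\partial Z_1,\dots,\partial Z_p\subseteq B$.

The *unfolding width* $\operatorname{uw}(D)$ is the least $k$ for which $V(D)$ is $k$-guarded.

We may always assume $B\subseteq Z\cup\partial Z$, since other vertices can be dropped from $B$.

**Lemma 3.4.** *$\operatorname{sdw}(D)\le\operatorname{uw}(D)\le2\operatorname{sdw}(D)$.*

*Proof.* Suppose (G1) and (G2) hold. Every union of some of the $Z_i$ has its boundary in $B$, so (B1) builds $\bigcup_iZ_i$. The remaining vertices of $Z$ lie in $B$, and every $Y$ between $\bigcup_iZ_i$ and $Z$ satisfies $\partial Y\subseteq(Z\setminus Y)\cup\partial Z\subseteq B$. Hence (B2) adds these vertices one at a time.

Conversely, (B1) is an instance of Definition 3.3 with $B=\partial Z_1\cup\partial Z_2$, and (B2) is one with $B=\partial(Z+v)+v$. ∎

**Lemma 3.5.** *$\operatorname{uw}(D)\le\operatorname{dw}(D)$ and $\operatorname{sdw}(D)\le\operatorname{kw}(D)$.*

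*Proof.* Take a DAG decomposition of width $k$. We show by induction from the sinks that $Z$ is $k$-guarded whenever
$$X_{\succcurlyeq t}\setminus X_t\subseteq Z\subseteq X_{\succcurlyeq t}\quad\text{and}\quad\partial Z\subseteq X_t.$$
For a child $c$ of $t$, the set $Z_c=X_{\succcurlyeq c}\setminus X_t$ satisfies these conditions at $c$, by (D2) and (D3). Moreover $\partial Z_c\subseteq X_t$. So the sets $Z_c$ together with $B=X_t$ satisfy (G1) and (G2). Finally, $V(D)$ is obtained with $B=\emptyset$ from the sets $X_{\succcurlyeq s}$ of the sources $s$.

Now take an elimination ordering of width $k$. Let $Z_x$ be the set of vertices reachable from $x$ without using vertices later than $x$. Then $\partial Z_x$ consists of at most $k-1$ vertices, all later than $x$. We show along the ordering that $Z_x$ is $k$-buildable.

List $Z_x\setminus\{x\}$ as $y_1,y_2,\dots$ from the latest vertex to the earliest, and put $Y_i=Z_{y_1}\cup\dots\cup Z_{y_i}\subseteq Z_x\setminus\{x\}$. A vertex of $\partial Y_i$ lies in $Z_x\cup\partial Z_x$, is later than $y_i$, and is none of $y_1,\dots,y_i$. Thus $\partial Y_i\subseteq\partial Z_x+x$. So (B1) builds $Z_x\setminus\{x\}$, and (B2) adds $x$. Listing all of $V(D)$ in the same way gives unions with empty boundary, which build $V(D)$. ∎

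With Section 5 in mind, we prove the lower bound for a relaxation of unfoldings.

**Definition 3.6.** $D$ is a *shadow* of $H$ if there are a partial map $\pi$ from $V(H)$ to $V(D)$ and a subset $M$ of its domain with $\pi(M)=V(D)$ such that the following holds. For every $x\in M$ and every edge $(\pi(x),u)$ of $D$, there is a path from $x$ to some $y\in M$ with $\pi(y)=u$ on which all vertices but $y$ are mapped to $\pi(x)$.

**Lemma 3.7.** *If $D$ is a shadow of $H$, then $\operatorname{uw}(D)\le\operatorname{uw}(H)$. If $H$ is an unfolding of $D$, then also $\operatorname{sdw}(D)\le\operatorname{sdw}(H)$.*

*Proof.* For $x\in M$, fix the paths from Definition 3.6, and let $C_x$ consist of $x$ and all their vertices except the last ones. Every vertex of $C_x$ is reachable from $x$ within $C_x$. Hence, for $Z\subseteq V(H)$,
$$x\in Z\cup\partial Z\ \text{ and }\ \pi(x)\notin\pi(\partial Z)\quad\Longrightarrow\quad C_x\subseteq Z.\tag{1}$$

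Put $\hat Z=\{\pi(x):x\in M,\ C_x\subseteq Z\}$. If $C_x\subseteq Z$, then the last vertices of the paths of $x$ lie in $Z\cup\partial Z$. Applying (1) to them yields $\partial\hat Z\subseteq\pi(\partial Z)$.

Suppose $Z,Z_1,\dots,Z_p,B$ satisfy (G1) and (G2). If $C_x\subseteq Z$ and $\pi(x)\notin\pi(B)$, then $x$ lies in some $Z_i$, and $C_x\subseteq Z_i$ by (1). So $\hat Z,\hat Z_1,\dots,\hat Z_p,\pi(B)$ satisfy (G1) and (G2) in $D$. By induction, $\hat Z$ is $k$-guarded whenever $Z$ is. For $Z=V(H)$ we have $\hat Z=V(D)$.

For an unfolding we have $\partial\pi(Z)\subseteq\pi(\partial Z)$. So $\pi$ maps $k$-buildable sets to $k$-buildable sets. ∎

**Theorem 3.8.** *Every digraph $D$ has an unfolding whose treewidth, DAG-width and Kelly-width are all at most $\operatorname{uw}(D)$.*

*Proof.* Let $k=\operatorname{uw}(D)$. For each $k$-guarded set $Z$ and each $v\in Z$ we construct a digraph $G(Z,v)$ of copies of vertices of $D$ with the following properties.

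- It has one *terminal* copy of each vertex of $\partial Z$. Terminals have no outgoing edges.
- Every other vertex has exactly one edge to a copy of each out-neighbour of its original, and no further outgoing edges.
- One non-terminal copy of $v$ is marked as the *entry*.

Let $Z$ arise from $Z_1,\dots,Z_p$ and $B\subseteq Z\cup\partial Z$. Start with one copy of each vertex of $B$. To *provide* a vertex $u\in Z\cup\partial Z$ means the following. If $u\in B$, use this copy. Otherwise $u$ lies in some $Z_i$. Then add a fresh instance of $G(Z_i,u)$, identify its terminals with the corresponding copies of vertices of $B$, and use its entry.

For every edge $(b,u)$ with $b\in B\cap Z$, provide $u$ and add an edge from the copy of $b$ to the result. Finally, provide $v$ to obtain the entry. The disjoint union $H$ of the digraphs $G(V(D),v)$, for $v\in V(D)$, is an unfolding of $D$.

The instances used in the recursion form a rooted forest. Give each node $t$ its copy $B_t$ of $B$ as a bag. For a child $c$ of $t$, the terminals of the instance $c$ are exactly $B_t\cap B_c$, and its other vertices have all their out-neighbours within that instance. So we have a DAG decomposition of width at most $k$.

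For the treewidth, add to each bag the entry of its instance. Then subdivide each forest edge $(t,c)$ by a node whose bag is $B_t$ plus the entry of $c$. Now every edge of $H$ lies in a bag. The entry of an instance either lies in its original bag or is the entry of a child, so the bags containing any given vertex remain connected. All bags have size at most $k+1$.

For the Kelly-width, order the non-terminals of each instance $t$ recursively, with those of its children first and those in $B_t$ last. The terminals of $t$ then come after all these vertices. So a non-terminal $x\in B_t$ reaches, through earlier vertices, only later vertices in $B_t\setminus\{x\}$. ∎

**Lemma 3.9.** *Whether $\operatorname{uw}(D)\le k$ can be decided in time $n^{O(k)}$.*

*Proof.* For every set $X$ of at most $k$ vertices we maintain a $k$-guarded set $W(X)$ with $\partial W(X)\subseteq X$, initially empty. For all $X\subseteq B$ with $|B|\le k$, we repeat the following steps until nothing changes.

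1. Add $W(X)$ to $W(B)$.
2. If all out-neighbours of $B\setminus X$ lie in $B\cup W(B)$, add $W(B)\cup(B\setminus X)$ to $W(X)$.

Both steps preserve the invariant, by Definition 3.3 with the set $B$. The process stops after $n^{O(k)}$ steps.

At the end, $Z\subseteq W(\partial Z)$ for every $k$-guarded $Z$. Indeed, let $Z$ arise from sets $Z_i$ and $B\subseteq Z\cup\partial Z$. Induction and step 1 give $Z_i\subseteq W(B)$, so step 2 applies with $X=\partial Z$. Hence $\operatorname{uw}(D)\le k$ if and only if $W(\emptyset)=V(D)$. ∎

*Proof of Proposition 1.1.* By Lemmas 3.4, 3.5 and 3.7, every unfolding $H$ satisfies
$$\operatorname{tw}(H)+1\ge\operatorname{dw}(H)\ge\operatorname{uw}(H)\ge\operatorname{uw}(D)\ge k\quad\text{and}\quad\operatorname{kw}(H)\ge\operatorname{sdw}(H)\ge k.$$
Theorem 3.8 gives the upper bound $\operatorname{uw}(D)\le2k$. In particular, the least DAG-width of an unfolding is $\operatorname{uw}(D)$, and the least treewidth is $\operatorname{uw}(D)-1$ or $\operatorname{uw}(D)$. Lemma 3.9 computes $\operatorname{uw}(D)$. ∎

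As an application, let $D$ be the digraph of the minimal deterministic automaton of a regular language. It is a shadow of every complete deterministic automaton for that language, and each of its unfoldings carries such an automaton. So the least treewidth of such an automaton is $\operatorname{uw}(D)-1$ or $\operatorname{uw}(D)$.

**Remark 3.10.** Every digraph has an unfolding of directed treewidth at most one, namely its usual unravelling into trees with back edges. The vertices are the paths of $D$. A path $P$ ending in $v$ has, for each edge $(v,u)$, an edge to $Pu$ if $u\notin P$, and an edge to its prefix ending in $u$ otherwise. Each subtree can be entered only from the parent of its root, so singleton bags and guards suffice.

## 4 Keeping unfoldings small

The construction above makes a fresh copy of a set whenever it is needed. An elimination ordering allows us to reuse a copy, as long as its boundary has not been eliminated. Each set kept available in this way adds to the width. We choose the sets so that their boundaries grow strictly, which limits their number to $k+1$. A set is given up only in exchange for progress by a constant factor.

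Fix $k$ and put $\delta=1/(k+2)$. In this section "buildable" means $k$-buildable. The first lemma is the standard uncrossing argument.

**Lemma 4.1.** *Let $R$ be buildable and $Y\subseteq R$. If $|\partial Y|\le|\partial Y'|$ whenever $Y\subseteq Y'\subseteq R$, then $Y$ is buildable.*

*Proof.* For $Z\subseteq R$ we have $|\partial(Z\cup Y)|\ge|\partial Y|$, so $|\partial(Z\cap Y)|\le|\partial Z|$ by submodularity. Intersecting all sets in a derivation of $R$ with $Y$ therefore gives a derivation of $Y$. ∎

**Definition 4.2.** A *frame* is a pair $(F,R)$ of buildable sets with $F\subsetneq R$. A set $Y$ with $F\subseteq Y\subseteq R$ is *large* in the frame if $|R\setminus Y|\le\delta|R\setminus F|$. It is *eligible* if it is buildable, differs from $R$, and satisfies
$$|R\setminus Y|\le(k+1-|\partial Y|)\,\delta\,|R\setminus F|.$$
A *core* of the frame is an eligible set with smallest boundary and, subject to this, with most vertices.

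The set $F$ is not eligible, since $(k+1)\delta<1$. Every large buildable set other than $R$ is eligible.

**Lemma 4.3.** *Let $C$ be a core of $(F,R)$.*

- **(C1)** *If $Z$ is buildable and large, then $Z\cup C$ is buildable.*
- **(C2)** *If $Y$ is buildable and $C\subsetneq Y\subsetneq R$, then $|\partial Y|>|\partial C|$.*

*Proof.* For (C1), suppose that $|\partial(Z\cap C)|<|\partial C|$. Choose $Y$ with $Z\cap C\subseteq Y\subseteq C$ and $|\partial Y|$ minimum. It is buildable by Lemma 4.1, and
$$|R\setminus Y|\le|R\setminus C|+|R\setminus Z|\le(k+2-|\partial C|)\,\delta|R\setminus F|\le(k+1-|\partial Y|)\,\delta|R\setminus F|.$$
So $Y$ is eligible with a smaller boundary than $C$, a contradiction. Hence $|\partial(Z\cap C)|\ge|\partial C|$. Submodularity gives $|\partial(Z\cup C)|\le|\partial Z|\le k$, and (B1) applies.

For (C2), if $|\partial Y|\le|\partial C|$, then $Y$ is eligible and contradicts the choice of $C$. ∎

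**Definition 4.4.** A *task* is a sequence $\tau=(F_0,R_0),\dots,(F_m,R_m)$ of pairs of buildable sets with
$$\emptyset=F_0\subseteq\dots\subseteq F_m\subseteq R_m\subseteq\dots\subseteq R_0,$$
such that for $i<m$ the pair $(F_i,R_i)$ is a frame with core $F_{i+1}$. It is *trivial* if $F_m=R_m$. For $i\le m$ and a buildable set $Y$ with $F_i\subseteq Y\subseteq R_m$, let $\tau[i,Y]$ be the task consisting of the first $i$ pairs of $\tau$ followed by $(F_i,Y)$.

A task asks for copies of $R_m$, given copies of $F_1,\dots,F_m$. By (C2) we have $|\partial F_1|<\dots<|\partial F_m|\le k$. Hence
$$m\le k+1\qquad\text{and}\qquad\sum_{i=1}^m|\partial F_i|\le\binom{k+1}2.\tag{2}$$

We assign two *subtasks* to every non-trivial task $\tau$.

**Case 1: $(F_m,R_m)$ has a core $C$.** The first subtask is $\tau[m,C]$, and we call passing to it a *peeling step*. The second subtask is $\tau$ followed by the pair $(C,R_m)$.

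**Case 2: $(F_m,R_m)$ has no eligible set.** Call a buildable set $Z\subseteq R_m$ *small* if, for some $i\le m$, the set $Z\cup F_i$ is buildable but not large in $(F_i,R_i)$. The empty set is small.

If $Z$ is not small, then (C1) shows by induction on $i$ that every $Z\cup F_i$ is buildable and large in $(F_i,R_i)$. As the last frame has no eligible set, this forces $Z\cup F_m=R_m$.

It follows that there are small sets $Z_1,Z_2$ and a set $S$ of at most one vertex with
$$R_m=F_m\cup Z_1\cup Z_2\cup S.\tag{3}$$
Indeed, if $R_m$ is small, take $Z_1=Z_2=R_m$. Otherwise take an inclusion-minimal buildable subset of $R_m$ that is not small. It arises by (B1) or (B2) from proper subsets, and these are small.

Let $i_j$ witness that $Z_j$ is small, and put $Y_j=Z_j\cup F_{i_j}$. The subtasks are $\tau[i_1,Y_1]$ and $\tau[i_2,Y_2]$.

**Lemma 4.5.** *If $V(D)$ is buildable, then the recursion tree of the task $(\emptyset,V(D))$ has $2^{O((\log n)^{k+3})}$ nodes for fixed $k$.*

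*Proof.* Let $\lambda(s)=\lfloor\log_{1/(1-\delta)}s\rfloor$ and $\Lambda=\lambda(n)\le(k+2)\ln n$. The *signature* of a non-trivial task is the sequence of the numbers $\lambda(|R_i\setminus F_i|)$ for $i=0,\dots,m$. Using (2), we pad it with entries $\Lambda+1$ to length $k+2$. We compare signatures lexicographically.

A peeling step does not increase the signature, and it shrinks $R_m$. Every other step leads to a trivial task or decreases the signature. In Case 1, it replaces a padding entry by a smaller one. In Case 2, it decreases the entry with index $i=i_j$, because $|Y_j\setminus F_i|<(1-\delta)|R_i\setminus F_i|$.

So a branch contains at most $P=(\Lambda+2)^{k+2}$ steps that are not peeling steps, and at most $n$ peeling steps in a row. A node is determined by the lengths of these runs and one binary choice for each other step. This gives at most $(2n+3)^{P+1}$ nodes. ∎

**Theorem 4.6.** *If $V(D)$ is buildable, then $D$ has an unfolding of Kelly-width at most $\binom{k+1}2+3k+1$ with at most $2k+1$ vertices for each node of the recursion tree.*

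*Proof.* We grow the unfolding step by step. A new copy is *open* and has no outgoing edges. Later it is *closed*, by giving it an edge to one copy of each out-neighbour of its original. The order of closing is our elimination ordering.

A vertex *sees* the open vertices that are currently reachable from it. Immediately after $x$ is closed, it sees exactly the later vertices that it reaches through earlier ones in the final digraph.

The *execution* of a task receives the following input:

- a set $T$ consisting of one open copy of each vertex of $\partial R_m$;
- for $1\le i\le m$, a set $T_i$ of at most $|\partial F_i|$ open vertices, and a copy of each vertex of $F_i$ that sees only vertices of $T_1\cup\dots\cup T_i$.

Put $U=T\cup T_1\cup\dots\cup T_m$. The execution returns a copy of each vertex of $R_m$ that sees only vertices of $U$. It closes all vertices that it creates and no others. In particular, it does not change what previously existing vertices see.

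A trivial task returns the given copies of $F_m$. For a non-trivial task, let $Q=\partial C$ in Case 1 and $Q=S\cup\partial Y_1\cup\partial Y_2$ in Case 2. Create a set $N$ with one open copy of each vertex of $Q\cap R_m$. Then $|N|\le2k+1$. As $Q\subseteq R_m\cup\partial R_m$, every vertex of $Q$ has exactly one copy in $N\cup T$.

In Case 1, let $T_{m+1}\subseteq N\cup T$ consist of the copies of $\partial C$. Execute the first subtask with $T_{m+1}$ in the role of $T$. Its output and $T_{m+1}$ are exactly the additional input that the second subtask needs. Execute the second subtask with the original $T$.

In Case 2, execute both subtasks, each with the copies of $\partial Y_j$ in $N\cup T$ in the role of $T$.

In both cases we now have a copy of each vertex of $R_m$ that sees only vertices of $N\cup U$. In Case 2 this follows from (3), using the input for $F_m$ and the copy in $N$ for $S$. Close the vertices of $N$ one by one, directing their edges to these copies and to $T$. Each of them sees only other vertices of $N\cup U$ when it is closed. By (2),
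$$|N\cup U|\le(2k+1)+k+\binom{k+1}2.$$
Afterwards the copies of $R_m$ see only vertices of $U$, and we return them.

Executing $(\emptyset,V(D))$ with empty input produces a copy of every vertex and closes all copies. This is the required unfolding. ∎

*Proof of Proposition 1.2.* Part (ii) follows from Lemma 3.2, Lemma 4.5 and Theorem 4.6.

For (i), the vertex set of a transitive tournament is $1$-buildable by (B2), starting from its sink. We prove the size bound by induction on $n$. It is trivial for $n\le w+1$. Otherwise, let $H$ be an unfolding of treewidth at most $w$. It has a set $S$ of at most $w+1$ vertices such that every weak component of $H-S$ contains at most half of $V(H)$.

Choose $w+1$ vertices of the tournament including $\pi(S)$, and delete all their copies. What remains is an unfolding of a transitive tournament on $n-w-1$ vertices. So is the part of it that is reachable from one copy of the source of that tournament. This part lies in a single component of $H-S$, so
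$$|V(H)|\ge2\cdot2^{\lfloor(n-w-2)/(w+1)\rfloor}=2^{\lfloor(n-1)/(w+1)\rfloor}.\qquad∎$$

## 5 Counting variables

Let $D$ be strongly connected with at least two vertices, and label each edge by itself. *Simulation* is the largest relation between nodes of a transition system and vertices of $D$ with the following property: if $s$ simulates $v$, then for every edge $e=(v,u)$ some $e$-successor of $s$ simulates $u$. A rooted system simulates $v$ if its root does.

The upper bound transcribes Theorem 3.8. It works equally for any other labelling of the edges.

**Lemma 5.1.** *For every $v\in V(D)$, a formula with $\operatorname{uw}(D)+1$ variables defines the property of simulating $v$.*

*Proof.* Let $k=\operatorname{uw}(D)$ and fix $k+1$ names. For a $k$-guarded set $Z$, a vertex $v\in Z$ and any choice of distinct names $X_b$ for $b\in\partial Z$, we define a formula $\varphi(Z,v)$ with at most these free variables.

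Let $Z$ arise from sets $Z_i$ and $B\subseteq Z\cup\partial Z$. Extend the naming injectively to $B$, and let $Y$ be a name not used for $B$. Put $\theta_u=X_u$ for $u\in B$. For $u\in Z\setminus B$, put $\theta_u=\varphi(Z_i,u)$ for some $Z_i$ containing $u$. Define
$$\varphi(Z,v)=\nu Y.\Big\{Y=\theta_v,\quad X_b=\bigwedge_{(b,u)\in E(D)}\langle(b,u)\rangle\theta_u\ \text{ for }b\in B\cap Z\Big\}.$$
In the game for $\varphi(V(D),v)$, Odd chooses a walk from $v$ in $D$ edge by edge, and Even has to match it. All fixed points are greatest ones, so Even wins all infinite plays. Hence she wins exactly if the root simulates $v$. ∎

For the lower bound we must find $D$ inside an arbitrary equivalent formula. We follow the plan of [BGL07]. The detour through reachability, the removal of boxes in Lemma 5.3, and the idea of a formula in which nothing can be replaced by a constant all come from there. We carry the argument out on automata, so that it yields a shadow.

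From now on, *trees* are rooted and finitely branching, with edges labelled by $E(D)$. Let $T_v$ be the tree of walks from $v$. It simulates $v$ and no other vertex. A tree is *live* if one of its nodes simulates some vertex, and *dead* otherwise. Finite trees are dead. A child along an edge labelled $(v,u)$ is *useless* if it does not simulate $u$.

**Observation 5.2.** *(a) Deleting any set of useless children does not change what the remaining nodes simulate. In particular, attaching dead trees as new children to nodes of a dead tree gives a dead tree.*

*(b) If a tree does not simulate $v$, then for some $h$, no tree agreeing with it down to depth $h$ simulates $v$.*

Part (a) is immediate from the definition, and (b) follows from König's lemma.

To *replace* a state by a constant means to change its type and delete its outgoing edges. Replacing states by true can only help Even, and replacing them by false can only help Odd.

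**Lemma 5.3.** *Suppose a state $q_0$ holds exactly on the live trees. Then some states, including all boxes, can be replaced by constants so that this remains true.*

*Proof.* First replace by true every box whose successor holds on all dead trees. By Observation 2.1 nothing changes on dead trees, and $q_0$ still holds on live trees.

For each remaining box, fix a dead tree on which its successor fails. Call a diamond *idle* if its successor holds on some dead tree, and fix such a tree. Given a tree $t$, let $t^+$ arise by attaching all the fixed trees to every node of $t$, each along the action of its box or diamond. By Observation 5.2, $t^+$ is live if and only if $t$ is.

At the old nodes of $t^+$, all boxes fail and all idle diamonds hold. From any other diamond, Even loses by moving to a new child. Now replace the boxes by false and the idle diamonds by true. By Observation 2.1, $q_0$ holds on $t$ in the new automaton if and only if it held on $t^+$ before. ∎

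Call an automaton *adequate* if it has no boxes and has a state that holds on some $T_v$ but on no dead tree. Call it *reduced* if it is adequate and ceases to be so whenever a non-constant state is replaced by a constant. A state *certifies* $v$ if it holds on $T_v$ and holds only on trees that simulate $v$.

**Lemma 5.4.** *In a reduced automaton, some state certifies some vertex.*

*Proof.* We first establish four properties.

**(R1)** *Every non-constant state holds on some $T_v$.* Otherwise replace it by false. Every subtree of a $T_v$ is some $T_u$, so nothing changes on these trees. The automaton stays adequate, a contradiction.

**(R2)** *No non-constant state holds on a dead tree.* Suppose $q$ holds on a dead tree $d$, and let $q_0$ witness adequacy. After replacing $q$ by true, $q_0$ must hold on some dead tree $t$. Attach the children of the root of $d$ to every node of $t$. The result is dead. Yet Even wins on it from $q_0$ in the original automaton: she plays as on $t$ until $q$ is reached, and then as on $d$. This is a contradiction.

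Let $p$ be a non-constant state of least priority.

**(R3)** *The priority of $p$ is even.* Suppose not, and fix a winning strategy from $p$ on some $T_v$. No play consistent with it visits $p$ infinitely often. So some consistent finite play ends in $p$ and has no consistent extension that visits $p$ again.

Every state that the strategy allows next holds on some $T_u$ even after $p$ is replaced by false. If such a state were non-constant, the new automaton would be adequate by (R2). So all these states are the constant true. But then $p$ holds on a finite tree, contradicting (R2).

**(R4)** *For every non-constant state $q$ there is a dead tree $d_q$ on which $q$ holds after $p$ is replaced by true.* This follows from (R1), since the replacement destroys adequacy.

Now suppose that no state certifies a vertex. Then for every non-constant $q$ and every vertex $v$, the state $q$ holds on a tree $m(q,v)$ that does not simulate $v$. If $q$ holds on $T_v$, this is the assumption. Otherwise use (R1).

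Let $h$ be the depth given by Observation 5.2(b) for $m(q,v)$. Cut this tree off below depth $h$. At every node of depth $h$, attach the children of the roots of all the trees $d_{q'}$. The resulting tree $m'(q,v)$ is dead.

We define trees $t(q,v)$ simultaneously, level by level. Start with $m'(q,v)$. To each of its nodes of depth at least $h$, for each edge $e=(w,u)$ of $D$ and each non-constant state $q'$, attach a copy of $t(q',u)$ as an $e$-child.

By the choice of $h$, the tree $t(q,v)$ does not simulate $v$. So all the attached children are useless. By Observation 5.2(a), no node of $m'(q,v)$ simulates a vertex in $t(q,v)$. Every node of $t(q,v)$ belongs to a copy of some $m'(q',u)$, so $t(q,v)$ is dead.

Nevertheless, Even wins from $q$ on $t(q,v)$ by repeating three phases.

1. She follows a winning strategy on $m(q,v)$ until the play reaches depth $h$ in a non-constant state $q'$.
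2. She follows the strategy on $d_{q'}$ given by (R4) until the play reaches $p$.
3. She follows a winning strategy for $p$ given by (R1) up to the first diamond $\langle(w,u)\rangle$. These moves do not change the node of the tree. The successor $q''$ of the diamond is non-constant, by (R1) and (R2). She moves to the child $t(q'',u)$ and starts again there.

If the play ends or stays in one phase forever, she wins because she follows a winning strategy. Otherwise the play visits $p$ infinitely often, and she wins by (R3). This contradicts (R2). ∎

**Theorem 5.5.** *If an automaton has a state that holds exactly on the live trees, then $D$ is a shadow of that automaton.*

*Proof.* Replacing states by constants only deletes edges. So by Lemma 5.3 we may pass to a reduced automaton. Put $\pi(q)=v$ if $v$ is the only vertex such that $q$ holds on $T_v$. Let $M$ be the set of states that certify a vertex. A state certifying $v$ is mapped to $v$, and $M\ne\emptyset$ by Lemma 5.4.

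Let $q$ certify $v$, and let $e=(v,u)$ be an edge. We claim that some path of states mapped to $v$ leads from $q$ to a diamond $\langle e\rangle$ whose successor certifies $u$. As $D$ is strongly connected, this also gives $\pi(M)=V(D)$ and proves the theorem.

Suppose there is no such path. Build a tree $t$ whose root has the following children:

- for every edge $f=(w,w')$ other than $e$, an $f$-child $T_{w'}$;
- for every state $q'$ that holds on $T_u$ but does not certify $u$, an $e$-child on which $q'$ holds and which does not simulate $u$.

Then $t$ does not simulate $v$. For $w\ne v$, it contains $T_w$ with the same root.

Starting from $q$ on $t$, Even follows her winning strategy for $T_v$. While the play is at the root, all its states hold on $T_v$. If one of them also holds on some $T_w$ with $w\ne v$, she switches to a winning strategy for $T_w$. Until then, all states of the play are mapped to $v$.

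At a diamond $\langle f\rangle$ with $f\ne e$, she continues as on $T_v$. At a diamond $\langle e\rangle$, the successor $q'$ holds on $T_u$, and by assumption it does not certify $u$. She moves to the child provided for $q'$ and wins there. A play that never leaves the root eventually follows a single winning strategy, so she wins it too.

Thus $q$ holds on $t$, although $q$ certifies $v$. This is a contradiction. ∎

**Lemma 5.6.** *The syntax graph of a closed formula with $m$ variables has unfolding width at most $m+1$.*

*Proof.* For an occurrence $\theta$ of a subformula, let $Z_\theta$ be the set of states inside $\theta$. It is empty if $\theta$ is a variable. Every state in $\partial Z_\theta$ is an equation binding a free variable of $\theta$.

If $\theta$ is not a variable, let $B$ consist of the state $\theta$, the equations binding its free variables and, if $\theta$ is a fixed point, its own equations. These equations bind distinct names, so $|B|\le m+1$. Now $Z_\theta$ satisfies (G1) and (G2) with $B$ and the sets of the immediate subformulas or right-hand sides of $\theta$. The lemma follows by induction. ∎

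*Proof of Proposition 1.3.* Lemmas 3.4 and 5.1 give the upper bound $2k+1$.

Let $\varphi$ be a closed formula with $m$ variables that defines the property of simulating $v$. Then $m\ge1$, since a formula without fixed points cannot distinguish $T_v$ from a sufficiently deep finite truncation. Reusing a name $X$, we obtain the formula
$$\mu X.\Big\{X=\varphi\vee\bigvee_{e\in E(D)}\langle e\rangle X\Big\}$$
with $m$ variables. As $D$ is strongly connected, every live tree has a node simulating $v$. So this formula holds exactly on the live trees. Theorem 5.5 and Lemmas 3.4, 3.7 and 5.6 yield
$$k\le\operatorname{uw}(D)\le m+1.$$

For strictness, let $m\ge1$ and let $D$ be the complete digraph on $m+1$ vertices. Every derivation of $V(D)$ builds a singleton by (B2), so $\operatorname{sdw}(D)\ge m+1$. Hence simulating $v$ requires $m$ variables. It can also be defined with $m$ variables. Take the greatest solution of the equations $X_b=\bigwedge_{u\ne b}\langle(b,u)\rangle X_u$, and eliminate one variable other than $X_v$ by substituting its right-hand side. ∎
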